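# Mechanistic interaction under unmeasured confounding: sharp instrumental tests for interference

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The excess risk test of Berzuini and Dawid (2013) detects interference of a factor $B$ with a factor $A$ in producing a binary response. It assumes a deterministic response, a monotonic effect of $A$, and no confounding of either factor. We keep the first two assumptions and weaken the third to the existence of an instrument. The factors may be confounded, may depend on each other, and may respond to the instrument in any way.

We obtain a lower bound on the prevalence of interference that contains the excess risk test. It is sharp for dichotomized data when each factor has at least three levels. For factors with finitely many levels and non-decreasing effects, we give necessary and sufficient conditions for undichotomized data to establish interference, provided $A$ is either binary or unconfounded. These conditions can be checked in polynomial time. Removing the proviso, or returning to the weaker monotonicity assumption, makes the question coNP-hard. For two binary factors with non-decreasing effects, we find the sharp prevalence bound in closed form. It can be positive even when the interventional risks are exactly additive.

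*Keywords:* Causal inference; Excess risk; Instrumental variable; Mechanistic interaction; Partial identification; Superadditivity.

## 1. INTRODUCTION

A factor $B$ interferes with a factor $A$ if there are individuals in whom $A$ matters to a binary outcome $Y$ at one level of $B$, while another level of $B$ excludes the event $Y=1$ whatever is done to $A$. Let $\alpha$ indicate the highest level of $A$, let $\beta$ be a dichotomization of $B$, and put $R_{ij}=P(Y=1\mid\alpha=i,\beta=j)$ within a stratum of observed covariates. Two criteria are standard:

$$\text{Excess risk:}\quad R_{11}-R_{10}-R_{01}>0, \tag{1.1}$$

$$\text{Superadditivity:}\quad R_{11}-R_{10}-R_{01}+R_{00}>0. \tag{1.2}$$

Theorem 4.1 of Berzuini and Dawid (2013) deduces interference from (1.1) under four hypotheses:

- $Y$ is a function of the factors and of context variables.
- The effect of $A$ is monotonic.
- $A$ and $B$ are independent, unless $\beta=1$ is a single level of $B$.
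- The unobserved context is independent of $(A,B)$.

When both effects are non-decreasing, they use (1.2) instead. Our concern is the last hypothesis, which is hard to defend when a factor is a behaviour or a chosen treatment.

Related criteria and bounds have been developed by VanderWeele and Robins (2008), VanderWeele and others (2011), VanderWeele and Richardson (2012), Ramsahai (2013), Sjölander and others (2014), Berzuini and Dawid (2016), Zaidi and VanderWeele (2021) and Luo and others (2026). To our knowledge, these all take the interventional risks to be identified. VanderWeele and others (2012) study the sensitivity of interaction contrasts to confounding. Kormos and others (2023) and Goff (2024) use instruments to study average interaction effects, under restrictions on treatment take-up.

There is also a general theory of instrumental models (Balke and Pearl, 1997; Song and others, 2024; Kaido and Ponomarev, 2025). For a fixed finite table it reduces our question to a linear program. However, the number of response patterns grows exponentially with the numbers of levels, and sharp systems of instrumental inequalities can be exponentially large (Boushehrian and others, 2026).

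We replace the last two hypotheses by the existence of an instrument $Z$. This is a weakening, because in the absence of confounding $Z=(A,B)$ is an instrument. We prove the following.

1. Under the original monotonicity assumption, an instrumental form of (1.1) bounds the prevalence of interference. It is sharp for dichotomized data if both factors have at least three levels (Theorem 4.1).
2. With non-decreasing effects and finitely many levels, there are complete polynomial-time tests on undichotomized data when $A$ is binary (Theorem 4.2) or unconfounded (Theorem 4.4). For two binary factors we also obtain the sharp prevalence bound (Theorem 4.3).
3. Allowing $A$ to be both many-valued and confounded makes complete testing on undichotomized data coNP-hard. So does returning to the original monotonicity assumption (Proposition 4.5).

Several tools are borrowed. We apply Strassen's theorem at each level of the instrument, as do Song and others (2024). The reduction to connected sets of observations comes from work on core-determining classes (Galichon and Henry, 2011; Chesher and Rosen, 2017). The passage from circular-arc constraints to a path problem is due to Bartholdi and others (1980). What brings that device to bear is our observation that, for binary $A$ and non-decreasing effects, the response patterns without interference form a circle on which every observation is an arc.

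## 2. MAIN EXAMPLE

We adapt the cardiology example of Berzuini and Dawid (2013). Let $A\in\{0,1,2\}$ count copies of a risk allele, let $B$ measure inactivity, and let $Y$ indicate infarction. Let $U\in\{0,1\}$ be unobserved frailty.

Suppose that infarction occurs exactly when $A=2$ and $U=1$, and that the frail, and only they, are inactive. Then $R_{11}=1$ and $R_{10}=R_{01}=0$. The excess risk is as large as it can be, although $B$ has no effect on anyone. Independence of genotype from everything else does not protect the test.

Suppose now that an exercise programme is offered at random. People may accept or refuse it for reasons connected with both frailty and genotype. The pair $Z=(\text{genotype},\text{offer})$ is nevertheless independent of $U$, and we ask what it reveals about interference.

The same question arises in a factorial trial with non-compliance, where $Z$ is the assigned arm. It also arises when experimental and observational samples from one population are pooled, with $Z$ labelling the sample and arm.

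## 3. RESPONSE PATTERNS AND INTERFERENCE

Let $A$ take values in $\{0,\dots,K\}$, with $K\ge1$, and let $B$ take values in $\mathcal B\subseteq\mathbb R$. Deep determinism asserts that $Y=f(A,B,W,U)$ for real context variables $W$, observed, and $U$, unobserved. We work throughout in a stratum $C=c$ of observed variables $C\supseteq W$, and suppress it from the notation.

Each context $u$ then has a *pattern* $f_u(a,b)=f(a,b,w,u)$. We call $f_u(\cdot,b)$ its *column* $b$.

**DEFINITION 3.1** (Berzuini and Dawid, 2013) $B$ *interferes* with $A$ in context $u$ if $f_u$ has a column that is identically zero and a column that is not constant.

Write $Q$ for the distribution of $U$. The *prevalence* $\pi$ is the $Q$-probability of interference. We take $U$ to be standard Borel and $f$ to be Borel, so the sets of contexts used below are measurable for the completion of $Q$.

A pattern is *positive monotonic* if it is non-decreasing in both arguments. A column of such a pattern is zero exactly when its entry at $a=K$ is zero. Hence a positive monotonic pattern is free of interference if and only if

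$$f_u(K,b)=1\ \text{for all } b,\qquad\text{or}\qquad f_u(a,b)\ \text{does not depend on } a. \tag{3.1}$$

In the first case we call the pattern *saturated*.

## 4. ASSUMPTIONS AND TESTING

Let $\sigma$ indicate the regime, observational or interventional, under which $(A,B)$ arises.

**CONDITION 4.1** (Structural conditions)

1. $Y$ is binary and $Y=f(A,B,W,U)$.
2. For each $u$, either every column of $f_u$ is non-decreasing, or every column is non-increasing.

**CONDITION 4.2** (Causal conditions) There is an observed variable $Z$ such that

1. $Y\perp\!\!\!\perp\sigma\mid(A,B,W,U)$, so that the same $f$ applies in every regime;
2. $U\perp\!\!\!\perp(Z,\sigma)\mid C$.

Condition 4.1 and Condition 4.2(1) are those of the earlier theorem. Its no-confounding condition is the case $Z=(A,B)$ of Condition 4.2(2). Note that $Z$ is not an argument of $f$, and that the distribution of $(A,B)$ given $(U,Z)$ is unrestricted.

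A *record* is a value of $(A,B,Y)$. The *data* are the distributions $P_z$ of the record given $Z=z$. If $Z$ is continuous, we discard the null set of values at which the conditional assumptions fail. For an event $E$ concerning the record, put

$$m(E)=\sup_z P_z(E).$$

A *model* for the data consists of a distribution $Q$, a function $f$ with the assumed monotonicity, and, for each $z$, a distribution of $(U,A,B)$ with margin $Q$ that yields $P_z$. We always suppose that the data arise from some model. They *establish interference* if $\pi>0$ in every model. A test is *complete* if it succeeds whenever they do.

Fix any $b^*\in\mathcal B$. Put $\alpha=1\{A=K\}$ and $\beta=1\{B=b^*\}$, and define the *instrumental excess risk*

$$\Delta=m(\alpha=1,\beta=1,Y=1)+m(\beta=1,Y=0)+m(\alpha=1,Y=0)-2. \tag{4.1}$$

**THEOREM 4.1** Assume Conditions 4.1 and 4.2.

(i) $\pi\ge\Delta$. In particular, if $\Delta>0$ then $B$ interferes with $A$ in producing $Y=1$.

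(ii) Suppose that $A$ and $B$ each have at least three levels, and that only $(Z,\alpha,\beta,Y)$ is recorded. Then some model for the recorded data has $\pi=\max(0,\Delta)$.

All proofs are in the supplementary material. Section S.2 derives the earlier theorem from part (i), for an arbitrary dichotomization of $B$.

Under confounding, it is necessary to isolate a single level $b^*$. If both classes of $\beta$ contained two levels, a pattern depending on $B$ alone could reproduce any table of $(\alpha,\beta,Y)$.

### 4.1 Two confounded factors

Assume now that all patterns are positive monotonic, that $A$ is binary, and that $\mathcal B=\{1,\dots,L\}$. Put

$$g_t(a,b)=1\{b\ge t\},\qquad h_t(a,b)=\max\{a,g_t(a,b)\}.$$

By (3.1), and because $h_1=g_1$, there are $2L+1$ patterns without interference. Place them round a circle in the order

$$g_{L+1},\ g_L,\ \dots,\ g_1,\ h_2,\ \dots,\ h_{L+1}. \tag{4.2}$$

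An *arc* is a non-empty proper set of consecutive patterns. Let $S(a,b,y)$ be the set of patterns in (4.2) that take the value $y$ at $(a,b)$. For an arc $J$, define the observable quantity

$$\ell(J)=m\{S(A,B,Y)\subseteq J\}.$$

A *tour* is a sequence of arcs $J_1,\dots,J_k$ laid end to end round the circle, with $J_1$ starting just after $J_k$ ends. It covers every pattern the same number $\omega$ of times.

**THEOREM 4.2** Assume Conditions 4.1 and 4.2 with positive monotonic patterns, $A$ binary and $\mathcal B=\{1,\dots,L\}$. The data establish interference if and only if some tour satisfies

$$\ell(J_1)+\dots+\ell(J_k)>\omega. \tag{4.3}$$

Tours with $k\le 2L+1$ suffice. Given the values $\ell(J)$, the criterion can be decided in $O(L^3)$ arithmetic operations.

When $B$ is binary too, the prevalence can be bounded sharply. Code both factors as 0 or 1, write $\vee$ and $\wedge$ for maximum and minimum, and put

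$$
\begin{aligned}
D_1&=m(Y=1)+m(A=1,Y=0)+m(B=1,Y=0)+m(A=B=0,Y=1)-2,\\
D_2&=m(Y=1)+m(A=1,Y=0)+m(Y\ne B)-2,\\
D_3&=m(Y=1)+m(B=1,Y=0)+m(Y\ne A)-2,\\
D_4&=m(Y=1)+m(Y\ne A)+m(Y\ne B)+m(A\vee B=1,Y=0)-3.
\end{aligned}
$$

**THEOREM 4.3** Assume Conditions 4.1 and 4.2 with positive monotonic patterns and both factors binary. The least value of $\pi$ over all models for the data is $\max(0,D_1,D_2,D_3,D_4)$.

For $Z=(A,B)$, the quantity $D_1$ is the contrast in (1.2). Section 5 shows that $D_2$ can detect interference that the four interventional risks conceal.

### 4.2 An unconfounded factor with many levels

In §2 the genotype is part of the instrument. This permits a complete test for any $K$.

Write $R(a,b)=Q\{u:f_u(a,b)=1\}$. Under positive monotonicity we have $\lambda\le R\le\mu$, where

$$\lambda(a,b)=m(A\le a,B\le b,Y=1),\qquad \mu(a,b)=1-m(A\ge a,B\ge b,Y=0).$$

These are bounds of the type given by Manski and Pepper (2000). Both are non-decreasing in each argument.

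**THEOREM 4.4** Assume Conditions 4.1 and 4.2 with positive monotonic patterns.

(i) The data establish interference if, for some $k\ge1$, levels $b_0<\dots<b_k$ and levels $a_1,\dots,a_k<K$,

$$\lambda(K,b_k)-\mu(K,b_0)>\sum_{j=1}^k\{\mu(a_j,b_j)-\lambda(a_j,b_{j-1})\}. \tag{4.4}$$

(ii) If $A$ is a function of $Z$ and $\mathcal B=\{1,\dots,L\}$, this condition is also necessary. Given $\lambda$ and $\mu$, it can be decided in $O(KL^2)$ arithmetic operations.

In part (ii), $B$ may be confounded and may be affected by $A$. For independent, unconfounded factors, (1.2) implies (4.4) with $k=1$ (§S.2).

### 4.3 A continuous factor

Let $\mathcal B=[0,1]$, and retain the other hypotheses of Theorem 4.2 or Theorem 4.4(ii). Take the grid $\{0,1/M,\dots,1\}$. Round $B$ up to the grid when $Y=1$, and down when $Y=0$.

By positive monotonicity, the rounded value $\tilde B$ still satisfies $Y=f_U(A,\tilde B)$. The theorem therefore applies to the rounded data, and interference on the grid implies interference.

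If the test fails, the rounded data have a model without interference. Its patterns extend to $[0,1]$ as step functions, still without interference. Thus either some grid establishes interference, or arbitrarily small displacements of $B$ make the data compatible with its absence.

### 4.4 Limits to complete testing

**PROPOSITION 4.5** Let the data be finite tables of rational probabilities for $(A,B,Y)$ given $Z$, known to arise from some model, with the numbers of levels part of the input. Deciding whether they establish interference is coNP-hard in each of these cases:

(i) under Conditions 4.1 and 4.2 alone, even if $A$ is binary and a function of $Z$;

(ii) under positive monotonicity, with no restriction on $K$ or on the confounding of $A$.

Unless P = NP, therefore, neither Theorem 4.2 nor Theorem 4.4(ii) has a polynomial-time extension to these cases.

## 5. ILLUSTRATIVE STUDY

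The following examples are constructed, and use exact probabilities.

### 5.1 Interference behind additive risks

Let the factors be binary. Suppose that the patterns $0$, $A\wedge B$ and $A\vee B$ have frequencies 0.4, 0.3 and 0.3. A perfect factorial experiment finds

$$R_{00}=0,\qquad R_{10}=R_{01}=0.3,\qquad R_{11}=0.6.$$

The same risks arise from the patterns $0$, $A$ and $B$ with frequencies 0.4, 0.3 and 0.3, and none of these shows interference. So no valid criterion based on the four risks can succeed.

Add a fifth arm in which subjects choose their own exposure. Of those with pattern $A\vee B$, 90% choose $(1,0)$. Of the others, 90% choose $(0,1)$. Everyone else chooses $(0,0)$.

In this arm $P(Y\ne B)=0.9$, so $D_2=0.6+0.7+0.9-2=0.2$. Also $D_1=D_3=0$ and $D_4=-0.1$. Under positive monotonicity, the five arms prove that at least 20% of the population shows interference, and this bound is sharp. As with probabilities of causation (Tian and Pearl, 2000), confounded observations add information to an experiment.

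### 5.2 The need for chains

Take $K=2$ and $L=3$. Suppose that six randomized arms give risk 0.2 at $(0,2)$, $(0,3)$, $(1,1)$, $(1,2)$ and $(2,1)$, and risk 0.3 at $(2,3)$.

Every instance of (4.4) with $k=1$ fails. With $(b_0,b_1,b_2)=(1,2,3)$ and $(a_1,a_2)=(1,0)$, the inequality reads $0.1>0$. Under positive monotonicity, interference is therefore established.

## 6. DISCUSSION

An instrument can take the place of unconfoundedness in the assessment of mechanistic interaction. In the settings of Theorems 4.1(ii), 4.2, 4.3 and 4.4(ii), no other valid test on the same data can succeed where ours fails, unless it makes further assumptions.

We have retained deep determinism and monotonicity. Our criteria use absolute probabilities, so case–control odds ratios alone do not suffice. They also demand a strong instrument when the outcome is rare. Restrictions on how the factors respond to $Z$ may allow weaker instruments to be used. For undichotomized factors with more than two levels, we have not found the sharp prevalence bound.

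The results concern population distributions. Each criterion is, however, non-decreasing in the probabilities $P_z(E)$ that enter it. Substituting simultaneous lower confidence limits for these probabilities gives a test of the corresponding level.

## SUPPLEMENTARY MATERIAL

We use two standard facts. Say that a pattern *can produce* a record if some choice of $(a,b)$ gives that record. For a set $D$ of records, let $N(D)$ be the set of patterns that can produce at least one member of $D$.

**Fact 1** (Strassen, 1965; finite case). Distributions $P$ and $q$ on finite sets have a coupling supported on a given relation if and only if $P(D)\le q\{N(D)\}$ for every $D$, where $N(D)$ is the set of elements related to a member of $D$.

Apply this at each $z$, taking the pattern itself as the context. With finitely many possible records, a distribution $q$ on finitely many admissible patterns belongs to a model if and only if

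$$P_z(D)\le q\{N(D)\}\qquad\text{for all } z \text{ and } D. \tag{S.1}$$

**Fact 2** (Difference constraints). Give each edge $i\to j$ of a finite directed graph a weight $c_{ij}$. The system $\phi_j-\phi_i\ge c_{ij}$ is solvable if and only if no simple cycle has positive weight. With $n$ nodes, the Bellman–Ford algorithm decides this in $O(n^3)$ operations. If the system is solvable and all nodes are reachable from node 0, the least value of $\phi_j-\phi_0$ is the greatest weight of a simple path from 0 to $j$.

### S.1 Proof of Theorem 4.1

(i) Write $s_1,s_2,s_3$ for the three suprema in (4.1), in order. Define sets of contexts

$$
\begin{aligned}
F_1&=\{u:f_u(K,b^*)=1\},\\
F_2&=\{u:f_u(a,b^*)=0\text{ for some }a\},\\
F_3&=\{u:f_u(K,b)=0\text{ for some }b\}.
\end{aligned}
$$

The $i$th event in (4.1) can occur only if $U\in F_i$, and $U$ has distribution $Q$ at every $z$. So $Q(F_i)\ge s_i$, and $Q(F_1\cap F_2\cap F_3)\ge\Delta$.

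For $u\in F_1\cap F_2$, column $b^*$ is non-constant and ends in 1. By Condition 4.1(2), all columns of $f_u$ are then non-decreasing. If also $u\in F_3$, some column ends in 0, and so is identically zero. Thus $B$ interferes with $A$ in context $u$.

(ii) Write records as triples $\alpha\beta y$. Choose distinct levels $b_0,b_1$, both different from $b^*$. Since $K\ge2$, the level $a=1$ has $\alpha=0$. Each pattern below satisfies Condition 4.1(2) and can produce every record except those listed.

| $i$ | Pattern | Records it cannot produce |
|---|---|---|
| 1 | $1\{a=0\text{ or }b=b_1\}$ | 111 |
| 2 | $1\{b\ne b_0\}$ | 110, 010 |
| 3 | $1\{a\ge1\}$ | 110, 100 |
| 4 | $1\{a\ge1\text{ and }b\ne b_0\}$ | 110 |

Patterns 1 and 3 have no zero column, and pattern 2 has no non-constant column. Only pattern 4 shows interference. Assign the masses

$$q_1=1-s_1,\quad q_2=\min(1-s_2,s_1),\quad q_3=\min(1-s_3,s_1-q_2),\quad q_4=s_1-q_2-q_3.$$

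These are non-negative and sum to 1, and $q_4=\max(0,\Delta)$.

Inequality (S.1) is trivial unless $D$ is a non-empty subset of one of the four lists. The remaining cases are as follows.

- If $D=\{111\}$, then $q\{N(D)\}=s_1\ge P_z(D)$.
- If $D=\{110\}$, then $q\{N(D)\}=1-s_1$. In the model that generated the data, record 110 requires $U\notin F_1$. So $P_z(D)\le1-s_1$.
- If $010\in D\subseteq\{110,010\}$, then $q\{N(D)\}=1-q_2\ge s_2\ge P_z(D)$.
- If $100\in D\subseteq\{110,100\}$, then $q\{N(D)\}=1-q_3\ge s_3\ge P_z(D)$.

Fact 1 now supplies the model. ∎

### S.2 Recovery of the earlier tests

Assume the hypotheses of Berzuini and Dawid (2013), and let $\beta$ now denote their dichotomization. Take $Z=(A,B)$, so that $P_{(a,b)}(Y=1)=R(a,b)$.

Apply Theorem 4.1(i) with $b^*=b'$, evaluating the three terms at $z=(K,b')$, $(a,b')$ and $(K,b)$. This gives

$$\pi\ge R(K,b')-R(a,b')-R(K,b).$$

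Draw $(a,b')$ from the distribution of $(A,B)$ given $\alpha=0,\beta=1$. Draw $b$ from that of $B$ given $\alpha=1,\beta=0$. If $A$ and $B$ are independent, or if $\beta=1$ is a single level, then $b'$ also has the distribution of $B$ given $\alpha=1,\beta=1$. Taking expectations gives $\pi\ge R_{11}-R_{01}-R_{10}$.

Now let the patterns be positive monotonic, let $A$ and $B$ be independent, and let $\beta$ indicate the upper levels of $B$. Then $\lambda=\mu=R$ at almost every $(a,b)$. The contrast in (1.2) is an average of

$$R(K,b')-R(K,b)-R(a,b')+R(a,b)$$

over $a<K$ and $b<b'$. If it is positive, (4.4) holds with $k=1$.

For (1.2), independence cannot be waived merely because $\beta=1$ is a single level. Take $A$ binary, $B\in\{0,1,2\}$, $\beta=1\{B=2\}$ and $Y=1\{B\ge1\}$, with $B=1-A$ whenever $\beta=0$. The contrast equals 1, yet there is no interference.

### S.3 Proof of Theorem 4.2

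Every set $S(a,b,y)$ is an arc. Indeed,

$$S(0,b,1)=\{g_b,\dots,g_1,h_2,\dots,h_b\},\qquad S(1,b,1)=\{g_b,\dots,g_1,h_2,\dots,h_{L+1}\},$$

where the $h$-terms in the first set are absent if $b=1$. The sets with $y=0$ are the complements of these.

Suppose that a model has $\pi=0$, and let $q$ be its distribution on (4.2). A subject's pattern lies in $S(A,B,Y)$ almost surely. Hence $\ell(J)\le q(J)$ for every arc. Summing along any tour gives $\sum_i\ell(J_i)\le\omega$.

Conversely, suppose that (4.3) fails for all tours of at most $n=2L+1$ arcs. Number the patterns $1,\dots,n$ round the circle. For distinct $i,j\in\{0,\dots,n-1\}$, let $J_{ij}$ be the arc $\{i+1,\dots,j\}$, read modulo $n$. Every arc has this form. Give the edge $i\to j$ the weight

$$c_{ij}=\ell(J_{ij})-1\{j<i\}.$$

The arc $J_{ij}$ has $j-i+n1\{j<i\}$ members. A cycle in this graph is therefore a tour, whose $\omega$ is the number of steps with $j<i$. Its weight is $\sum\ell(J_{ij})-\omega$. Thus no simple cycle has positive weight, and Fact 2 gives numbers $\phi_j$ with $\phi_j-\phi_i\ge c_{ij}$.

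Put $q(j)=\phi_j-\phi_{j-1}$ for $1\le j<n$, and $q(n)=1+\phi_0-\phi_{n-1}$. The masses sum to 1, and

$$q(J_{ij})=\phi_j-\phi_i+1\{j<i\}\ge\ell(J_{ij})\ge0.$$

Single patterns are arcs, so $q$ is a probability distribution.

It remains to check (S.1). If $N(D)$ is the whole circle, there is nothing to prove. Otherwise $N(D)$ is a disjoint union of maximal arcs $I_1,\dots,I_r$. For each record in $D$, its set $S$ is an arc within $N(D)$, and so lies in one of these. Therefore

$$P_z(D)\le\sum_i\ell(I_i)\le\sum_i q(I_i)=q\{N(D)\}.$$

Fact 1 gives a model with $\pi=0$. The operation count follows from Fact 2. ∎

### S.4 Proof of Theorem 4.3

The positive monotonic patterns are $0,B,1,A\vee B,A$ and $A\wedge B$. Only the last shows interference. Among the first five, the patterns that can produce each record $aby$ are as follows.

| Record | Patterns | Record | Patterns |
|---|---|---|---|
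| 110 | $0$ | 001 | $1$ |
| 100 | $0,\ B$ | 011 | $B,\ 1,\ A\vee B$ |
| 010 | $A,\ 0$ | 101 | $1,\ A\vee B,\ A$ |
| 000 | all but $1$ | 111 | all but $0$ |

The pattern $A\wedge B$ can produce 100, 010, 000 and 111.

*Lower bound.* Let $\mathcal Q$ be the set of distributions on the first five patterns that satisfy (S.1) for every $D$ not containing 111.

Take any model, and transfer the mass $\pi$ of $A\wedge B$ to the pattern $0$. The result lies in $\mathcal Q$, since $0$ can produce 100, 010 and 000. Before the transfer, the mass of $0$ lay between $m(110)$ and $1-m(Y=1)$. Hence $\mathcal Q$ is non-empty, and with $x=\min_{q\in\mathcal Q}q_0$ we have

$$m(110)+m(Y=1)\le1,\qquad \pi\ge\delta:=x+m(Y=1)-1. \tag{S.2}$$

*Evaluation of $\delta$.* If $D$ splits into parts with disjoint sets $N$, its inequality follows from theirs. It is therefore enough to consider unions of the seven remaining sets in the table that are connected by overlaps. There are eleven proper such unions. For each, take all records other than 111 whose sets lie within it. This gives

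$$
\begin{aligned}
m(110)&\le q_0\le1-m(A\wedge B=0,Y=1),\\
m(A=1,Y=0)&\le q_0+q_B\le1-m(B=0,Y=1),\\
m(B=1,Y=0)&\le q_0+q_A\le1-m(A=0,Y=1),\\
m(001)&\le q_1\le1-m(Y=0),\\
m(A\vee B=1,Y=0)&\le q_0+q_A+q_B,\\
q_A&\le1-m(Y\ne A),\qquad q_B\le1-m(Y\ne B).
\end{aligned}
$$

Non-negativity adds $q_A,q_B\ge0$ and $q_0+q_A+q_B+q_1\le1$.

As the system is feasible, we may set $q_1=m(001)$ without changing $x$. What remains is a system of difference constraints in

$$\phi_0=0,\qquad\phi_1=q_0,\qquad\phi_2=q_0+q_B,\qquad\phi_3=-q_A.$$

The edges that neither enter node 0 nor leave node 1 have weights

$$
\begin{gathered}
c_{01}=m(110),\qquad c_{02}=m(A=1,Y=0),\qquad c_{03}=m(Y\ne A)-1,\\
c_{21}=m(Y\ne B)-1,\qquad c_{31}=m(B=1,Y=0),\\
c_{23}=m(001)-1,\qquad c_{32}=m(A\vee B=1,Y=0).
\end{gathered}
$$

By Fact 2, $x$ is the greatest weight of the five paths $01$, $0231$, $021$, $031$ and $0321$. Add $m(Y=1)-1$ to each weight. The first becomes non-positive, by (S.2), and the others become $D_1,D_2,D_3,D_4$. So $\delta_+:=\max(0,\delta)=\max(0,D_1,D_2,D_3,D_4)$.

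*Attainment.* Take $q\in\mathcal Q$ with $q_0=x$, and move mass $\delta_+\le x$ from $0$ to $A\wedge B$. The resulting distribution $q'$ has

$$q'_0=\min\{x,1-m(Y=1)\}\ge m(110).$$

We check (S.1) for $q'$.

- Suppose $111\in D$. If $D$ contains a record with $y=0$, then $N(D)$ is everything. Otherwise $P_z(D)\le m(Y=1)\le1-q'_0=q'\{N(D)\}$.
- Suppose $D$ omits 111 but contains 100, 010 or 000. Then $N(D)$ contains both $0$ and $A\wedge B$, so its mass is unchanged.
- Otherwise $N(D\setminus\{110\})$ contains neither of these patterns, so its mass is unchanged. Record 110, if present, is covered by $q'_0\ge m(110)$.

Fact 1 gives a model with $\pi=\delta_+$. ∎

### S.5 Proof of Theorem 4.4

(i) By (3.1), a pattern without interference satisfies

$$f_u(K,b')-f_u(K,b)\le f_u(a,b')-f_u(a,b)\qquad(b<b').$$

If $\pi=0$, the same holds for $R$. Summing along the chain gives

$$R(K,b_k)-R(K,b_0)\le\sum_j\{R(a_j,b_j)-R(a_j,b_{j-1})\}.$$

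Since $\lambda\le R\le\mu$, this contradicts (4.4).

(ii) For $b'<b$, put $\kappa(b',b)=\min_{a<K}\{\mu(a,b)-\lambda(a,b')\}$. This is non-negative, and non-decreasing in $b$. Define recursively

$$G(b)=\min\Big[\mu(K,b),\ \min_{b'<b}\{G(b')+\kappa(b',b)\}\Big].$$

Thus $G(b)$ is the minimum of $\mu(K,b_0)+\sum_j\kappa(b_{j-1},b_j)$ over chains $b_0<\dots<b_k=b$ with $k\ge0$. Since $\lambda\le\mu$, some instance of (4.4) holds exactly when $G(b)<\lambda(K,b)$ for some $b$. This gives the operation count.

Suppose that no instance holds, so that $\lambda(K,\cdot)\le G\le\mu(K,\cdot)$. Each candidate for $G(b+1)$ in the recursion is at least $G(b)$, because $\mu(K,\cdot)$ and $\kappa(b',\cdot)$ are non-decreasing and $\kappa\ge0$. So $G$ is non-decreasing.

Put $d(K,b)=0$ and, for $a<K$,

$$d(a,b)=\min_{b'\le b}\{G(b')-\lambda(a,b')\}.$$

Then $0\le d\le G(1)$, and $d$ is non-increasing in both arguments. Let $U$ be uniform on $(0,1)$, and set

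$$f_u(a,b)=1\{d(a,b)<u\le G(b)\}.$$

These patterns are positive monotonic. They are saturated if $u\le G(1)$, and do not depend on $a$ if $u>G(1)$. Hence none shows interference.

Their risk function is $\rho(a,b)=G(b)-d(a,b)$. We claim that $\lambda\le\rho\le\mu$. This is known for $a=K$. For $a<K$,

$$\rho(a,b)=\max_{b'\le b}\{\lambda(a,b')+G(b)-G(b')\}.$$

The term $b'=b$ equals $\lambda(a,b)$. Every other term is at most $\lambda(a,b')+\kappa(b',b)\le\mu(a,b)$. This proves the claim.

Finally, fix $z$, and let $a$ be the value of $A$ that it determines. In (S.1) we need consider only records with this value of $A$. Let $b^+$ be the largest $b$ with $(a,b,1)\in D$, and $b^-$ the smallest $b$ with $(a,b,0)\in D$. Then $N(D)$ consists of the patterns that equal 1 at $(a,b^+)$ or 0 at $(a,b^-)$.

If $b^-\le b^+$, these are all the patterns. Otherwise the two classes are disjoint, and their total mass is

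$$\rho(a,b^+)+\{1-\rho(a,b^-)\}\ge\lambda(a,b^+)+\{1-\mu(a,b^-)\}\ge P_z(D).$$

If $b^+$ or $b^-$ is undefined, omit the corresponding terms. Fact 1 gives a model with $\pi=0$. ∎

### S.6 Proof of Proposition 4.5

Deciding whether a graph $\Gamma$ with at least one edge is 3-colourable is NP-complete (Garey and others, 1976). In each case we construct data of polynomial size that have a model with $\pi=0$ exactly when $\Gamma$ is 3-colourable. Note that in any model, almost every context can produce a record of positive probability at each level of $Z$.

(i) Let $A$ be binary. Give $B$ a level $o$, and a level $(v,\gamma)$ for each vertex $v$ and colour $\gamma$, in any order. The levels of $Z$ are as follows.

- One level yields the record $(1,o,0)$ with certainty.
- For each vertex $v$, one level yields $(1,(v,\gamma),1)$, with $\gamma$ uniform on the three colours.
- For each edge $vv'$ and colour $\gamma$, one level yields $(0,(v,\gamma),0)$ or $(0,(v',\gamma),0)$ with equal probability.

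Here $A$ is a function of $Z$. The single pattern $a\,1\{b\ne o\}$ provides a model.

Suppose that a model has $\pi=0$. Take a pattern without interference that can produce a record of positive probability at every level. It vanishes at $(1,o)$ and at some $(0,b)$. Whichever its direction of monotonicity, it has a zero column. It must therefore be a function $g(b)$ of $b$ alone. Every vertex $v$ has a colour with $g(v,\gamma)=1$, and adjacent vertices share no such colour. So $\Gamma$ is 3-colourable.

Conversely, take a proper colouring and permute its colours uniformly at random. Let $g(v,\gamma)$ indicate that $v$ has colour $\gamma$, and put $g(o)=0$. At the level for vertex $v$, choose $B=(v,\text{colour of }v)$. At the level for $(vv',\gamma)$, choose an endpoint not coloured $\gamma$, tossing a fair coin if both qualify. This reproduces the data with $\pi=0$.

(ii) Number the pairs $(v,\gamma)$ as $i=1,\dots,n$. Take $K=n+1$ and $\mathcal B=\{0,\dots,n\}$. Represent pair $i$ by the point $x_i=(n+1-i,i)$. These points are pairwise incomparable in the coordinatewise order.

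Keep the vertex and edge levels of part (i), modified as follows. With probability $1/2$ they yield the same outcome and pair as before, with $(A,B)$ set to the point representing that pair. With probability $1/2$ they yield the record $e=(K,0,0)$. Add two levels: one fixes $(A,B)=(K,n)$ and has risk 1, and the other fixes $(A,B)=(0,n)$ and has risk $1/2$.

An equal mixture of $1\{b\ge1\}$ and $1\{a=K,b\ge1\}$ provides a model. Both patterns can produce $e$. At every $x_i$, the first equals 1 and the second equals 0.

Suppose that a model has $\pi=0$. By the two added levels, half of the contexts have a non-constant column $n$. By (3.1) they are almost surely saturated, and so cannot produce $e$. They must produce one of the other records at every vertex and edge level. Their values at the $x_i$ then give a proper colouring, as in (i).

Conversely, take a randomly permuted proper colouring. Give mass $1/2$ to $1\{b\ge1\}$, and let these contexts yield $e$ at the vertex and edge levels. Give the other half to the pattern that equals 1 exactly when $a=K$, or $(a,b)\ge x_i$ for some pair $i$ used by the colouring.

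This pattern is positive monotonic and saturated, and it vanishes at $(0,n)$. By incomparability, it equals 1 at $x_i$ exactly when pair $i$ is used. Choosing exposures as in (i) reproduces the data with $\pi=0$. ∎

## REFERENCES

BALKE, A. AND PEARL, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* **92**, 1171–1176.

BARTHOLDI, J. J., ORLIN, J. B. AND RATLIFF, H. D. (1980). Cyclic scheduling via integer programs with circular ones. *Operations Research* **28**, 1074–1085.

BERZUINI, C. AND DAWID, A. P. (2013). Deep determinism and the assessment of mechanistic interaction. *Biostatistics* **14**, 502–513.

BERZUINI, C. AND DAWID, A. P. (2016). Stochastic mechanistic interaction. *Biometrika* **103**, 89–102.

BOUSHEHRIAN, A., BADRI, M. R., AKBARI, S. AND KIYAVASH, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

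CHESHER, A. AND ROSEN, A. M. (2017). Generalized instrumental variable models. *Econometrica* **85**, 959–989.

GALICHON, A. AND HENRY, M. (2011). Set identification in models with multiple equilibria. *Review of Economic Studies* **78**, 1264–1298.

GAREY, M. R., JOHNSON, D. S. AND STOCKMEYER, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* **1**, 237–267.

GOFF, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

KAIDO, H. AND PONOMAREV, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

KORMOS, M., LIELI, R. P. AND HUBER, M. (2023). Interacting treatments with endogenous takeup. arXiv:2301.04876.

LUO, S., LI, W., WANG, X., WEI, S. AND GENG, Z. (2026). Assessing interactive causes of an occurred outcome due to two binary exposures. arXiv:2601.12478.

MANSKI, C. F. AND PEPPER, J. V. (2000). Monotone instrumental variables: with an application to the returns to schooling. *Econometrica* **68**, 997–1010.

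RAMSAHAI, R. R. (2013). Probabilistic causality and detecting collections of interdependence patterns. *Journal of the Royal Statistical Society, Series B* **75**, 705–723.

SJÖLANDER, A., LEE, W., KÄLLBERG, H. AND PAWITAN, Y. (2014). Bounds on causal interactions for binary outcomes. *Biometrics* **70**, 500–505.

SONG, Y., GUO, F. R., CHAN, K. C. G. AND RICHARDSON, T. S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* **36**, 423–439.

TIAN, J. AND PEARL, J. (2000). Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence* **28**, 287–313.

VANDERWEELE, T. J., CHEN, Y. AND AHSAN, H. (2011). Inference for causal interactions for continuous exposures under dichotomization. *Biometrics* **67**, 1414–1421.

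VANDERWEELE, T. J., MUKHERJEE, B. AND CHEN, J. (2012). Sensitivity analysis for interactions under unmeasured confounding. *Statistics in Medicine* **31**, 2552–2564.

VANDERWEELE, T. J. AND RICHARDSON, T. S. (2012). General theory for interactions in sufficient cause models with dichotomous exposures. *Annals of Statistics* **40**, 2128–2161.

VANDERWEELE, T. J. AND ROBINS, J. M. (2008). Empirical and counterfactual conditions for sufficient cause interactions. *Biometrika* **95**, 49–61.

ZAIDI, J. M. AND VANDERWEELE, T. J. (2021). Sufficient cause interactions for categorical and ordinal outcomes. *Statistica Sinica* **31**, 2195–2212.
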